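# Ontology-Mediated Queries: OWL 2 QL Captures NP/poly on Connected Queries with Polynomial Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which database queries can be written as ontology-mediated queries (OMQs) consisting of an OWL 2 QL ontology and one conjunctive query (CQ). Ontologies have no negative axioms, and OMQs may use predicates that do not occur in the data. The definable queries are exactly the conjunctions of connected unions of CQs, and they include every Boolean union of CQs. Without reflexive roles, one further condition is necessary and sufficient: a parity condition on each conjunct. For connected queries we also determine the size of OMQs up to a polynomial. A sequence of connected homomorphism-closed queries has polynomial-size OMQs iff it has polynomial-size witnesses and is in NP/poly, and then one ontology of depth 3 per data signature suffices. For a bounded number of answer variables, we obtain similar characterisations for CQs of bounded treewidth, with and without a bound on ontology depth.

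## 1 Introduction

### 1.1 Ontology-based data access

In ontology-based data access, a conjunctive query (CQ) is posed together with an ontology, and the resulting ontology-mediated query (OMQ) is rewritten into a query that a database engine can evaluate. The standard language for this purpose is OWL 2 QL, which is based on DL-Lite [9, 1]. Each of its OMQs is equivalent to a union of CQs (UCQ).

These unions look special. Every disjunct comes from the same CQ by contracting some connected parts and replacing some atoms [15]. Consider, in contrast, the query

$$\exists y\,\big(\mathit{worksFor}(x,y)\land \mathit{University}(y)\big)\ \lor\ \exists y,z\,\big(\mathit{knows}(x,y)\land \mathit{knows}(y,z)\land \mathit{knows}(z,x)\big).\tag{1}$$

Its disjuncts are unrelated. To choose between them, an OMQ must coordinate decisions at different individuals, although the labelled nulls below one individual have no links to those below another. We shall see that (1) is definable in OWL 2 QL, but only with a reflexive role.

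### 1.2 Expressive power and succinctness

The cost of translating OMQs into database query languages has been studied in detail [14, 13, 11]. Bienvenu et al. [7] classified it by ontology depth and query shape. For their lower bounds, they showed that OMQs can compute the monotone functions of NP/poly, and of several smaller classes, on data with a single individual.

We ask what OMQs compute on *all* data. This amounts to reversing the direction of rewriting: which queries have an OMQ, and which have a short one? The answer identifies the queries that a rewriting algorithm has to cope with. It also shows whether richer first-order rewritable languages can say more than OWL 2 QL.

For expressive description logics, such characterisations were obtained by Bienvenu, ten Cate, Lutz and Wolter [5]. For DL-Lite, it is known that various small extensions destroy first-order rewritability [10]. The closest earlier constructions remove disjunction from a query by storing a truth table in the data or generating it with rules, an idea found in [12]. Barceló, Berger and Pieris [2] use it to turn UCQs into CQs under linear and other classes of tuple-generating dependencies (tgds). This relies on auxiliary predicates of higher arity, which OWL 2 QL lacks.

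### 1.3 Results

The data is over a signature $\Sigma$ of unary and binary predicates, and OMQs may use further predicates. Table 1 gives our characterisations.

| Polynomial-size OMQs with | define exactly the connected queries that |
|---|---|
| arbitrary ontologies and CQs | have polynomial witnesses and are in NP/poly (Theorem 7) |
| one ontology of depth 3 per signature | satisfy the same condition (Theorem 7) |
| CQs of bounded treewidth | have polynomial witnesses of bounded treewidth and are in NP/poly (Theorem 10) |
| CQs of bounded treewidth and ontologies of bounded depth | have shallow datalog programs (Theorem 12) |

*Table 1. Queries are closed under homomorphisms. The last two rows assume a bounded number of answer variables.*

It follows that OWL 2 QL is maximal in a semantic sense. Take any language of homomorphism-closed queries with polynomial witnesses and evaluation in NP, such as positive existential formulas or OMQs with linear tgds of bounded arity. Its connected queries translate into OWL 2 QL OMQs in polynomial time (Corollary 8).

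If size is ignored, the definable queries are the conjunctions of connected UCQs (Theorem 9). In each characterisation, forbidding reflexive roles adds exactly one parity condition. Two exponential lower bounds show that connectedness cannot be dropped from Table 1, and that tree-shaped witnesses do not guarantee short tree-shaped CQs.

The main construction rests on a simple device. Take a role that holds on all edges of the canonical model except those entering nulls of a certain kind $c$. A long path of atoms with this role is trapped if it starts at such a null, and can otherwise travel through the data. Now join a path trapped by $c$ to a path trapped by $c'$. Either one can be trapped, since the other can travel to meet it, but they cannot both be. This enforces mutual exclusion between distant individuals.

Section 2 gives the definitions and two necessary conditions. Section 3 introduces switching queries, and Section 4 translates them into OMQs. Section 5 derives the characterisations, and Section 6 lists open problems.

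## 2 OWL 2 QL ontology-mediated queries and the queries they define

A *role* $\varrho$ is a binary predicate $P$ or its inverse $P^-$. A *concept* $\tau$ is $\top$, a unary predicate, or $\exists\varrho$. An *ontology* $\mathcal T$ is a finite set of inclusions $\tau\sqsubseteq\tau'$ and $\varrho\sqsubseteq\varrho'$ and reflexivity axioms $\forall x\,\varrho(x,x)$. It is *reflexivity-free* if it has no axioms of the last kind. As in [7, Section 3], we leave out axioms with $\bot$ and the universal role.

Following [6], the *depth* of $\mathcal T$ is the maximal length of a word $\varrho_1\dots\varrho_m$ of non-reflexive roles with $\mathcal T\models\exists\varrho_i^-\sqsubseteq\exists\varrho_{i+1}$ and $\mathcal T\not\models\varrho_i\sqsubseteq\varrho_{i+1}^-$ for $i<m$. (In [7], finite depth also requires the ontology to be reflexivity-free.)

A *$\Sigma$-instance* $\mathcal A$ is a finite nonempty set of ground atoms over $\Sigma$, and $\mathsf{ind}(\mathcal A)$ is the set of individuals occurring in it. Graph notions for instances and CQs refer to the Gaifman graph. For bipartiteness, an atom $P(a,a)$ counts as an odd cycle.

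A *query* of arity $k$ is a class $Q$ of pairs $(\mathcal A,\boldsymbol a)$, with $\boldsymbol a\in\mathsf{ind}(\mathcal A)^k$, that is closed under homomorphisms. An OMQ $(\mathcal T,q(\boldsymbol x))$, where $q$ is a CQ, *defines* the query consisting of the pairs over $\Sigma$ with $\mathcal T,\mathcal A\models q(\boldsymbol a)$. We write $|q|$ for the number of atoms in $q$.

A *witness* for $(\mathcal A,\boldsymbol a)\in Q$ is a member of $Q$ that maps homomorphically to $(\mathcal A,\boldsymbol a)$. Its size is its number of individuals. The query $Q$ is *connected* if, for every $(\mathcal A,\boldsymbol a)\in Q$, some connected component $\mathcal A'$ of $\mathcal A$ contains $\boldsymbol a$ and satisfies $(\mathcal A',\boldsymbol a)\in Q$. A *connected UCQ* is a connected query whose members have witnesses of bounded size.

Statements about size concern sequences $(Q_n)$ whose signatures $\Sigma_n$ and arities are polynomial in $n$. Such a sequence has *polynomial witnesses* if every member of $Q_n$ has a witness of size polynomial in $n$. We encode a pair with individuals among $1,\dots,N$ by one bit for each ground atom and one for each statement $a_i=j$. The sequence is *in NP/poly* if, for all $n$ and $N$, a nondeterministic circuit of size polynomial in $n+N$ accepts exactly the codes of members of $Q_n$.

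We use the canonical model $\mathcal C_{\mathcal T,\mathcal A}$ in its unrestricted form. Its elements are the individuals and the nulls $a\varrho_1\dots\varrho_m$ such that $\mathcal T,\mathcal A\models\exists\varrho_1(a)$ and $\mathcal T\models\exists\varrho_i^-\sqsubseteq\exists\varrho_{i+1}$ for $i<m$. The individuals satisfy the entailed ground atoms. A null $d\varrho$ satisfies the unary predicates implied by $\exists\varrho^-$, the pair $(d,d\varrho)$ satisfies the roles implied by $\varrho$, and reflexive roles hold on all loops. We call $a$ the *anchor* of $a$ and of every null $aw$.

The following facts are standard [9, 1].

- $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff $\mathcal C_{\mathcal T,\mathcal A}\models q(\boldsymbol a)$, and this can be decided in NP.
- Every entailed concept assertion $\tau(a)$ follows from a single concept that some atom of $\mathcal A$ asserts of $a$.
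- If $P(a,b)$ is entailed, then either $a=b$ and $P$ is reflexive, or $\mathcal A$ contains some $\varrho(a,b)$ with $\mathcal T\models\varrho\sqsubseteq P$.

The first necessary condition is implicit in the tree-witness rewriting [15].

**Lemma 1.** *Every member of the query defined by $(\mathcal T,q)$ has a witness of size at most $5|q|$ and treewidth at most $\max(\mathrm{tw}(q),1)$. If $q$ is connected, then so are this witness and the query.*

*Proof.* Let $h\colon q\to\mathcal C_{\mathcal T,\mathcal A}$ be a homomorphism with $h(\boldsymbol x)=\boldsymbol a$, and write $h(v)=a_vw_v$, where $a_v$ is the anchor. Call an atom $P(u,v)$ of $q$ *external* if $w_u$ and $w_v$ are empty and $\mathcal A$ contains some $\varrho(a_u,a_v)$ with $\mathcal T\models\varrho\sqsubseteq P$. The ends of any other binary atom have the same anchor. Identify them, and let $[v]$ be the resulting class of $v$.

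Build $\mathcal B$ as follows. For each external atom, add $\varrho([u],[v])$. Next, consider these entailed assertions:

- $A(a_v)$, for each $A(v)\in q$ with $w_v$ empty;
- $\exists\varrho(a_v)$, for each $v$ such that $w_v$ begins with $\varrho$;
- $\top(a_v)$, for each $v$ with $w_v$ empty.

For each of them, copy an atom of $\mathcal A$ responsible for it to $[v]$. If that atom is binary, use a fresh individual for its other end.

Then $[v]\mapsto a_v$ extends to a homomorphism $\mathcal B\to\mathcal A$, and $v\mapsto[v]w_v$ is a homomorphism $q\to\mathcal C_{\mathcal T,\mathcal B}$. The graph of $\mathcal B$ is a contraction of the graph of $q$ with at most $3|q|$ pendant vertices added. This gives the bounds. If $q$ is connected, then so is $\mathcal B$, and it maps into one component of $\mathcal A$. ∎

The *double cover* $\widehat{\mathcal A}$ has the atoms $A((a,i))$ and $P((a,i),(b,1-i))$, for $A(a),P(a,b)\in\mathcal A$ and $i\in\{0,1\}$. It is bipartite and projects onto $\mathcal A$.

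A query $Q$ is *odd* if none of its members is bipartite. It is *even* if there are bits $\chi_1,\dots,\chi_k$ such that

$$(\mathcal A,\boldsymbol a)\in Q\quad\text{implies}\quad\big(\widehat{\mathcal A},((a_1,\chi_1),\dots,(a_k,\chi_k))\big)\in Q.$$

**Lemma 2.** *An OMQ with a reflexivity-free ontology defines a query that is even or odd.*

*Proof.* If $\mathcal A$ is bipartite, then so is $\mathcal C_{\mathcal T,\mathcal A}$. Hence the query is odd when $q$ is not bipartite.

Otherwise, let $\chi$ be a proper 2-colouring of $q$. Both copies of an individual $a$ in $\widehat{\mathcal A}$ satisfy the same concepts as $a$. So a homomorphism $v\mapsto a_vw_v$ into $\mathcal C_{\mathcal T,\mathcal A}$ gives the homomorphism $v\mapsto(a_v,\ \chi(v)+|w_v|\bmod 2)\,w_v$ into $\mathcal C_{\mathcal T,\widehat{\mathcal A}}$. Thus the query is even, with $\chi_i=\chi(x_i)$. ∎

Query (1) is connected. It is not odd because of its first disjunct. It is not even because the double cover of a triangle is a hexagon.

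## 3 Switching queries

A hypergraph program [7] selects pairwise compatible hyperedges and then tests Boolean inputs. We use a similar model in which the selection determines a CQ.

A *type* of length $r\ge1$ is a sequence $(C_1,\dots,C_r)$ of finite nonempty sets of letters. Its *values* are the words in $C_1\cdots C_r$. All the sets of letters, within one type and across types, are pairwise disjoint.

A *switching query* $S(\boldsymbol x)$ has *object variables*, which include $\boldsymbol x$, and *selectors*, each with a type. A *test* is a pair $(y,c)$ of a selector and a letter of its type. In addition, $S$ has

- *conflicts*, which are pairs of tests whose selectors have different types;
- *guarded atoms* $(y,c)\Rightarrow\alpha$, where $\alpha$ is a $\Sigma$-atom or an equality over the object variables.

A *selection* $\sigma$ assigns a value to each selector. It *passes* $(y,c)$ if $c$ occurs in $\sigma(y)$, and the atoms guarded by that test are then *active*. A *match* of $S$ in $(\mathcal A,\boldsymbol a)$ is a pair $(\sigma,g)$ such that

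- $\sigma$ passes at most one test of each conflict;
- $g$ maps the object variables to $\mathsf{ind}(\mathcal A)$, sends $\boldsymbol x$ to $\boldsymbol a$, and satisfies the active atoms.

The query defined by $S$ consists of the pairs in which it has a match.

The *graph* of $S$ has the selectors and object variables as vertices. Two of them are adjacent if they occur in the same conflict or guarded atom. We call $S$ *standard* if it uses only the types $(\{\mathsf t,\mathsf f\})$ and $(\{\mathsf l_1,\mathsf l_2,\mathsf l_3\})$.

**Example.** Let $E_n(x)$ be the query

$$\exists\boldsymbol u,\boldsymbol v\,\Big(F(x,u_0)\land F'(x,v_0)\land\bigwedge_{i=1}^n\ \bigvee_{b\in\{\mathsf t,\mathsf f\}}\big(R_b(u_{i-1},u_i)\land R_b(v_{i-1},v_i)\big)\Big).$$

It asks for two paths with the same label. Take selectors $y_1,\dots,y_n$ of type $(\{\mathsf t,\mathsf f\})$. Let $(y_i,b)$ guard the two $R_b$-atoms at position $i$, and let both tests of $y_1$ guard the $F$- and $F'$-atoms. This is a standard switching query for $E_n$, of bounded treewidth and without conflicts.

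**Lemma 3.** *If $(Q_n)$ has polynomial witnesses and is in NP/poly, then it is defined by polynomial-size standard switching queries. They can be computed from the circuits in polynomial time.*

*Proof.* Let $N$ bound the size of witnesses, and take object variables $\boldsymbol x,z_1,\dots,z_N$. Regard the inputs of the circuit as variables $p_\alpha$, where $\alpha$ is a $\Sigma_n$-atom over the $z_j$ or an equality $x_i=z_j$. Adding variables for the gates and certificate bits gives a 3CNF $\psi$. An assignment to the $p_\alpha$ extends to a model of $\psi$ iff it encodes a member of $Q_n$.

Take a selector of type $(\{\mathsf t,\mathsf f\})$ for each variable of $\psi$, and one of type $(\{\mathsf l_1,\mathsf l_2,\mathsf l_3\})$ for each clause. Put the letter $\mathsf l_j$ of a clause in conflict with the truth value that falsifies its $j$th literal. Add the guarded atoms $(p_\alpha,\mathsf t)\Rightarrow\alpha$.

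A match gives a member of $Q_n$ together with a homomorphism to $(\mathcal A,\boldsymbol a)$. Conversely, a witness of size at most $N$ gives a match, with the unused $z_j$ mapped arbitrarily. ∎

Types of greater length let us keep the treewidth bounded.

**Lemma 4.** *Suppose $(Q_n)$ has bounded arity, is in NP/poly, and has polynomial witnesses of treewidth at most $t$. Then it is defined by polynomial-size switching queries of bounded treewidth.*

*Proof.* A graph with $N$ vertices and treewidth at most $t$ has a binary tree decomposition of depth $O(\log N)$ and width at most $3t+2$ [8]. Let $\Gamma$ be the complete binary tree of this depth, where $N$ bounds the size of witnesses. It has polynomially many nodes. Give each node $3t+3$ object variables. The *candidates* are

- the $\Sigma_n$-atoms over the variables of one node;
- the equalities between variables of adjacent nodes;
- the equalities between an answer variable and a variable of any node.

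For a set $\Phi$ of candidates, identify the equated variables and let $\mathcal B_\Phi$ be the resulting set of $\Sigma_n$-atoms, with the classes of $\boldsymbol x$ as its tuple. Each witness under consideration is isomorphic to some $\mathcal B_\Phi$. Indeed, embed its decomposition in $\Gamma$, name the elements of each bag by distinct variables, and equate the names of the same element in adjacent bags.

A polynomial-size nondeterministic circuit can compute $\mathcal B_\Phi$ and check that it is a member of $Q_n$. Convert it to a 3CNF with variables $p_1,\dots,p_r$ and proceed as in Lemma 3, with one change. Instead of one selector per variable, use a single selector $y_0$ of type $(\{\mathsf t_1,\mathsf f_1\},\dots,\{\mathsf t_r,\mathsf f_r\})$. The result defines $Q_n$ for the same reason as before.

After deleting $y_0$ and $\boldsymbol x$ from the graph, the clause selectors are isolated. The rest has a tree decomposition in which each bag holds the variables of a node and its parent. So the treewidth is at most $6t+6+|\boldsymbol x|$. ∎

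A sequence of constant-free nonrecursive datalog programs is *shallow* if the programs have polynomial size, depth $O(\log n)$, boundedly many variables per clause, and at most two atoms per body. Bodies may contain equalities, and variables range over $\mathsf{ind}(\mathcal A)$. These are the skinny programs of bounded width and logarithmic depth from [6].

**Lemma 5.** *Queries of bounded arity defined by shallow programs are defined by polynomial-size switching queries of bounded treewidth whose types have length 1.*

*Proof.* Let $\Gamma$ be a complete binary tree of positive, logarithmic depth that accommodates all derivation trees. Each node gets its own copy of the clause variables and a selector with its own type.

The letters of this type are a blank and the triples $(C,C_1,C_2)$, where $C$ is a clause. If the $j$th body atom of $C$ is intensional, then $C_j$ is a clause with that atom's predicate in its head. Otherwise $C_j$ is absent. At leaves, we allow only clauses without intensional body atoms. At the root, we exclude the blank and require $C$ to have the goal predicate in its head.

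A triple guards the non-intensional body atoms of $C$, written over the variables of its node. If $C_j$ is present, the triple also guards the equalities between the arguments of the $j$th body atom and those of the head of $C_j$, the latter written over the variables of the $j$th child. It is then in conflict with every letter of that child other than the triples beginning with $C_j$. At the root, a triple also guards the equalities between $\boldsymbol x$ and the arguments of the head.

A match gives a derivation, read downwards from the root. A derivation gives a match by making the unused nodes blank. Apart from $\boldsymbol x$, every conflict and guarded atom involves at most two adjacent nodes, so the treewidth is bounded. ∎

## 4 OMQs and switching queries

We now prove the result on which all the characterisations rest.

**Theorem 6.** *Let $S$ be a switching query that defines a connected query $Q$ over $\Sigma$. Suppose its types belong to a finite set $\Theta$ of types of length at most $r$. Then $Q$ is defined by an OMQ $(\mathcal T^{\mathrm{ref}}_{\Sigma,\Theta},q)$ that can be computed in polynomial time from $S$, $\Sigma$ and $\Theta$. Moreover:*

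1. *the ontology depends only on $\Sigma$ and $\Theta$, and has depth at most $r+2$;*
2. *$\mathrm{tw}(q)\le\max(\mathrm{tw}(S),t_0)$ for an absolute constant $t_0$.*

*If $Q$ is even or odd, then it is defined by a polynomial-size OMQ with these two properties whose ontology $\mathcal T_{\Sigma,\Theta}$ is reflexivity-free.*

### 4.1 The ontology

Extend $\Theta$ with two new types, $\mathsf{sw}=(\{\mathsf{on},\mathsf{off}\})$ and $\mathsf{port}=(\{\mathsf{idle},\mathsf p_0,\mathsf p_1\})$. Below, $A$ and $P$ range over the unary and binary predicates of $\Sigma$, and all other predicates are fresh. The ontology $\mathcal T_{\Sigma,\Theta}$ has four groups of axioms.

1. $A\sqsubseteq D$, $\ \exists P\sqsubseteq D$ and $\exists P^-\sqsubseteq D$.
2. For each type $\theta=(C_1,\dots,C_m)$:
   - $D\sqsubseteq\exists G_c$, for $c\in C_1$;
   - $\exists G_c^-\sqsubseteq\exists G_{c'}$, for $c\in C_j$ and $c'\in C_{j+1}$;
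   - $\exists G_c^-\sqsubseteq\exists H_c$, $\ \exists H_c\sqsubseteq V_\theta$ and $\exists H_c^-\sqsubseteq V_\theta$, for $c\in C_m$.
3. The role $X$ is symmetric and includes all $G_c$ and $H_c$. For each letter $c$, the role $N_c$ is symmetric and includes all $P$, all $H_{c'}$, and all $G_{c'}$ with $c'\ne c$.
4. The role $P^\circ$ includes $P$, $H_{\mathsf{off}}$ and $H_{\mathsf{off}}^-$. The concept $A^\circ$ includes $A$, $\exists H_{\mathsf{off}}$ and $\exists H_{\mathsf{off}}^-$.

We obtain $\mathcal T^{\mathrm{ref}}_{\Sigma,\Theta}$ by declaring every $N_c$ reflexive.

In the definition of depth, only $P$, $P^-$ and the $G_c$ can be followed by another role. So no word is longer than $P\,G_{c_1}\dots G_{c_r}H_{c_r}$, and the depth is at most $r+2$.

Applying the axioms to a $\Sigma$-instance $\mathcal A$ produces a finite model $\mathcal M$ that maps homomorphically into every model. It can therefore be used to compute answers. Below each individual $a$, it has a tree of nulls: $aw$ for each nonempty prefix $w$ of a value, and $aw\#$ for each value $w$. For a value $w$, we call $aw$ and $aw\#$ *terminal*, and each is the *mate* of the other. An element is *under $c$* if it is a null whose word contains $c$. No element is under letters of two different types.

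In $\mathcal M$, the predicates have the following meaning.

- $D$ holds on the individuals, and $V_\theta$ on the terminal nulls of type $\theta$.
- $X$ holds on the tree edges.
- $N_c$ holds on all data edges and tree edges, except those joining a null that ends in $c$ to its parent. In the reflexive version it also holds on all loops.
- For $R\in\Sigma$, the predicate $R^\circ$ holds where $R$ does. It also holds on $a\,\mathsf{off}$ and $a\,\mathsf{off}\#$ if $R$ is unary, and between them, in both directions, if $R$ is binary.

Write $\varrho^\ell(u,v)$ for a path of $\ell$ atoms with role $\varrho$ from $u$ to $v$, with fresh existential inner variables. The following holds in both versions of $\mathcal M$.

**(T)** *If $X^\ell(d,e)$, then $d$ and $e$ have the same anchor. If $N_c^\ell(d,e)$ and one of $d,e$ is under $c$, then both are, and they have the same anchor.*

Indeed, no $X$-edge leaves a tree, and no $N_c$-edge leaves the subtree rooted at a null that ends in $c$.

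### 4.2 The CQ

Let $n=4n_0+4$, where $n_0$ is the number of object variables of $S$, and let $L=2n+2r+2$.

The construction has two modes. The *plain* mode is used with the reflexive ontology and for odd queries. In it, $\epsilon=0$ and the answer variables have colour $\chi(x_i)=0$. The *coloured* mode is used for even queries. In it, $\epsilon=1$ and $\chi(x_i)=\chi_i$, the bits from the definition of evenness. All other named variables have colour 0 unless stated otherwise. Colours are added modulo 2.

We use three gadgets, in which all variables other than the displayed arguments are fresh. For letters $c,c'$ of different types, let

$$\mathsf{Excl}(y,c;v,c')\ =\ N_c^{L}(y,m)\land N_{c'}^{L+\chi(v)}(m,v).$$

For equalities, let

$$\mathsf{Eq}(y,c;z,z')\ =\ V_{\mathsf{sw}}(s)\land\mathsf{Excl}(y,c;s,\mathsf{off})\land X^{L+\chi(z)}(z,s)\land N_{\mathsf{on}}^{L}(s,s')\land X^{L+\chi(z')}(s',z').$$

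For an atom $R(\boldsymbol z)$ with $\boldsymbol z=(z_1)$ or $\boldsymbol z=(z_1,z_2)$, let $\mathsf{At}(y,c;R(\boldsymbol z))$ be

$$V_{\mathsf{port}}(p)\land\mathsf{Excl}(y,c;p,\mathsf{idle})\land\bigwedge_{i=0,1}\Big(R^\circ(\boldsymbol u^i)\land\mathsf{Excl}(p,\mathsf p_i;u^i_1,\mathsf{off})\land\bigwedge_j\mathsf{Eq}(p,\mathsf p_i;u^i_j,z_j)\Big),$$

where $\chi(u^i_1)=i$ and $\chi(u^i_2)=i+\epsilon$. The two copies of the atom allow it to start at an individual of either colour.

The CQ $q(\boldsymbol x)$ consists of

- $D(x_i)$, for each answer variable;
- $V_\theta(y)$, for each selector $y$ of type $\theta$;
- $\mathsf{Excl}(y,c;y',c')$, for each conflict $\{(y,c),(y',c')\}$;
- the appropriate $\mathsf{Eq}$- or $\mathsf{At}$-gadget, for each guarded atom.

It has $O(L\cdot|S|)$ atoms. Each gadget is a subdivision of a graph of constant size, attached to a clique in the graph of $S$. This gives the bound on treewidth.

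### 4.3 From homomorphisms to matches

Let $h\colon q\to\mathcal M$ be a homomorphism with $h(\boldsymbol x)=\boldsymbol a$, in either mode and for either ontology. Let $\sigma(y)$ be the value spelt by the terminal null $h(y)$, and let $g(z)$ be the anchor of $h(z)$. Then $\sigma$ passes $(y,c)$ iff $h(y)$ is under $c$.

In $\mathsf{Excl}(y,c;v,c')$, it is impossible that $h(y)$ is under $c$ and $h(v)$ is under $c'$. Otherwise $h(m)$ would be under both letters, by (T). So $\sigma$ respects the conflicts.

In $\mathsf{Eq}(y,c;z,z')$, suppose $h(y)$ is under $c$. Then $h(s)$ is not under $\mathsf{off}$, and so it is under $\mathsf{on}$. By (T), the images of $z,s,s',z'$ have the same anchor.

In $\mathsf{At}(y,c;R(\boldsymbol z))$, suppose $h(y)$ is under $c$. Then $h(p)$ is under some $\mathsf p_i$, and so $h(u^i_1)$ is not under $\mathsf{off}$. The atom $R^\circ(\boldsymbol u^i)$ then gives $R(h(\boldsymbol u^i))\in\mathcal A$, and the $\mathsf{Eq}$-gadgets give $h(\boldsymbol u^i)=g(\boldsymbol z)$.

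Thus $(\sigma,g)$ is a match, and $(\mathcal A,\boldsymbol a)\in Q$.

### 4.4 From matches to homomorphisms

Let $(\mathcal A,\boldsymbol a)\in Q$. Answers to an OMQ are preserved under homomorphisms, so we may replace this pair by any of its witnesses. We do so in three steps.

1. Fix a match. Keep the images of the active atoms, one atom for each individual in the range of the match, and one arbitrary atom. At most $2n_0+2$ individuals remain, and the match survives.
2. In the coloured mode, pass to the double cover.
3. Pass to a connected component, using the connectedness of $Q$.

Now $\mathcal A$ is connected and has at most $n$ individuals. The pair is still in $Q$, so $S$ has a match $(\sigma,g)$ in it.

In the coloured mode, $\mathcal A$ has a proper 2-colouring $\kappa$ with $\kappa(a_i)=\chi_i$. In the plain mode, put $\kappa(a)=0$ for all individuals. In that mode, the $N_c$-graph on the individuals is not bipartite, either because $N_c$ is reflexive or because $Q$ is odd. In both modes, extend $\kappa$ to nulls by $\kappa(aw)=\kappa(a)+|w|$.

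We use three facts about paths of length $\ell\ge L$.

**(P1)** *If $d,e$ have the same anchor and $\ell\equiv\kappa(d)+\kappa(e)\pmod 2$, then $X^\ell(d,e)$.*

**(P2)** *If $d$ is terminal, then $N_c^\ell$ joins $d$ to itself for even $\ell$, and to its mate for odd $\ell$.*

**(P3)** *Suppose neither $d$ nor $e$ is under $c$. In the plain mode, $N_c^\ell(d,e)$ holds. In the coloured mode, it holds if $\ell\equiv\kappa(d)+\kappa(e)\pmod2$.*

For (P1), take the path in the tree and lengthen it by going back and forth along an edge. For (P2), use the edge between the mates, which belongs to every $N_c$.

For (P3), walk from $d$ to its anchor, through the data, and down to $e$. In the coloured mode, this walk has the required parity because $\kappa$ is a proper colouring of $\mathcal M$. In the plain mode, the middle part can be given either parity within $2n-1$ steps, because the double cover of a connected non-bipartite graph is connected. In both cases the walk can be chosen of length less than $L$. It can be lengthened along the edge from an anchor $a$ to $a\,\mathsf{on}$ or to $a\,\mathsf{off}$, at least one of which belongs to $N_c$.

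We now define $h$. For an individual $a$, a value $w$ and a bit $i$, let $a[w,i]$ be whichever of $aw$ and $aw\#$ has $\kappa$-colour $i$. Fix an individual $a_0$.

*Variables of $S$.* Put $h(\boldsymbol x)=\boldsymbol a$. For the other object variables, put $h(z)=g(z)[\mathsf{off},0]$. For selectors, put $h(y)=a_0[\sigma(y),0]$.

*The gadgets $\mathsf{At}(y,c;R(\boldsymbol z))$.* If $\sigma$ does not pass $(y,c)$, put $h(p)=a_0[\mathsf{idle},0]$. If it does, *choose* the copy $i=\kappa(g(z_1))$, and put $h(p)=a_0[\mathsf p_i,0]$ and $h(\boldsymbol u^i)=g(\boldsymbol z)$. For every copy $i$ that is not chosen, put $h(u^i_1)=a_0[\mathsf{off},i]$ and, if $R$ is binary, $h(u^i_2)=a_0[\mathsf{off},1-i]$. All $R^\circ$-atoms are satisfied.

Every variable $v$ mapped so far satisfies

$$\kappa(h(v))=\chi(v),\tag{2}$$

with one exception: the variables $u^i_2$ of unchosen copies in the plain mode.

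*The gadgets $\mathsf{Eq}(y,c;z,z')$, including those inside $\mathsf{At}$-gadgets.* Let $a,a'$ be the anchors of $h(z),h(z')$. Let $w=\mathsf{on}$ if $h(y)$ is under $c$, and $w=\mathsf{off}$ otherwise. Put

$$h(s)=a[w,\ \kappa(h(z))+\chi(z)],\qquad h(s')=a'[w,\ \kappa(h(z'))+\chi(z')].$$

The two $X$-paths exist by (P1). In the coloured mode, (2) also holds for $s$ and $s'$.

If $w=\mathsf{on}$, the gadget belongs to an active equality or a chosen copy. Then $a=a'$, and (2) holds for $z$ and $z'$. So $h(s)=h(s')$, and the $N_{\mathsf{on}}$-path exists by (P2). If $w=\mathsf{off}$, that path exists by (P3).

*All the gadgets $\mathsf{Excl}(y,c;v,c')$.* Here $h(y)$ is a terminal null of the type of $c$, with $\kappa(h(y))=0$. Since $\sigma$ respects the conflicts, and by the choices above, it is never the case that $h(y)$ is under $c$ and $h(v)$ is under $c'$.

- Suppose $h(v)$ is under $c'$. Then it is terminal. Let $h(m)$ be $h(v)$ if $\chi(v)=0$, and the mate of $h(v)$ otherwise. The second path exists by (P2). Neither $h(y)$ nor $h(m)$ is under $c$, and in the coloured mode both have $\kappa$-colour 0. So the first path exists by (P3).
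- Otherwise, put $h(m)=h(y)$. The first path exists by (P2). Neither $h(y)$ nor $h(v)$ is under $c'$, so the second path exists by (P3), using (2) in the coloured mode.

The unary atoms hold by construction. Hence $\mathcal M\models q(\boldsymbol a)$, which completes the proof of Theorem 6. ∎

## 5 The expressive power and succinctness of OMQs

Let $\mathcal U_\Sigma$ and $\mathcal U_\Sigma^{\mathrm{ref}}$ be the two ontologies of Section 4.1 for the standard types. They have size $O(|\Sigma|)$ and depth at most 3.

### 5.1 Arbitrary OMQs

**Theorem 7.** *For a sequence $(Q_n)$ of connected queries, the following are equivalent:*

1. *$(Q_n)$ is defined by polynomial-size OMQs;*
2. *$(Q_n)$ is defined by polynomial-size OMQs with the ontologies $\mathcal U^{\mathrm{ref}}_{\Sigma_n}$;*
3. *$(Q_n)$ has polynomial witnesses and is in NP/poly.*

*The equivalence also holds for reflexivity-free ontologies, with $\mathcal U_{\Sigma_n}$ in (2), if (3) further requires each $Q_n$ to be even or odd.*

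*Proof.* The implication (2) ⇒ (1) is trivial. For (1) ⇒ (3), use Lemmas 1 and 2, and hard-wire the OMQ into the NP algorithm for OMQ answering. For (3) ⇒ (2), combine Lemma 3 with Theorem 6. ∎

For a monotone function $f_n$ in NP/poly, the queries $f_n(A_1(x),\dots,A_n(x))$ are connected and even, and they satisfy (3). This special case corresponds to the single-individual representation in [7].

**Corollary 8.** *Let $\mathcal L$ be a language whose expressions denote queries over signatures of unary and binary predicates. Suppose that evaluation for $\mathcal L$ is in NP for combined complexity, and that witnesses are polynomial in the size of the expression and its signature $\Sigma$. Then every expression denoting a connected query can be translated in polynomial time into an equivalent OMQ with ontology $\mathcal U_\Sigma^{\mathrm{ref}}$.*

*Proof.* The circuits for Lemma 3 can be computed from the NP algorithm in polynomial time. Now apply Theorem 6. ∎

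This applies to positive existential formulas. It also applies to UCQs mediated by constant-free tgds with the polynomial witness property, such as linear tgds of bounded arity [13].

**Theorem 9.** *A query is defined by an OMQ iff it is a conjunction of connected UCQs, each applied to some of the answer variables. It is defined by an OMQ with a reflexivity-free ontology iff, in addition, each conjunct can be taken even or odd. Every Boolean UCQ is defined by an OMQ.*

*Proof.* A CQ holds in the canonical model iff each of its connected components does. Lemmas 1 and 2, applied to the components, give necessity.

For sufficiency, apply Lemma 3 and Theorem 6 to each conjunct. All the resulting OMQs have the same ontology, so we can take the conjunction of their CQs.

Finally, a Boolean UCQ is a positive Boolean combination of connected Boolean CQs. Each clause of its conjunctive normal form is a connected UCQ. ∎

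By Rossman's theorem [16], a first-order property of finite structures that is preserved under homomorphisms is a UCQ. Hence $\mathcal U^{\mathrm{ref}}_\Sigma$ and a single CQ define every first-order rewritable, homomorphism-closed query over $\Sigma$ that is Boolean or connected. The original ontology language is irrelevant.

### 5.2 OMQs with CQs of bounded treewidth

**Theorem 10.** *A sequence of connected queries of bounded arity is defined by polynomial-size OMQs with CQs of bounded treewidth iff it is in NP/poly and has polynomial witnesses of bounded treewidth.*

*Proof.* Necessity follows from Lemma 1 and the NP upper bound. Sufficiency follows from Lemma 4 and Theorem 6. ∎

Barceló et al. [3] study OMQs that are equivalent to OMQs of small treewidth, using approximations that may have exponentially many disjuncts. For existential positive formulas, compilation into boundedly many variables can require exponential size [4]. If the ontology may change and the treewidth may grow, no such blow-up is needed for OMQs.

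**Corollary 11.** *Suppose polynomial-size OMQs define connected queries of bounded arity that are equivalent to UCQs, of any size, of bounded treewidth. Then these queries are defined by polynomial-size OMQs with CQs of bounded treewidth.*

*Proof.* Given a member of the query, consider its witnesses that satisfy the size bound of Lemma 1. Choose one, $\mathcal B$, that is minimal among them in the homomorphism preorder. It has a witness $\mathcal B'$ of bounded treewidth, which in turn has a witness $\mathcal B''$ satisfying the size bound. By minimality, $\mathcal B$ maps to $\mathcal B''$. So $\mathcal B$ and $\mathcal B'$ are homomorphically equivalent, as pairs with their answer tuples.

Their common core embeds in both. It is therefore a witness of polynomial size and bounded treewidth, and Theorem 10 applies. ∎

Bounding the depth as well gives the LOGCFL region of [7]. For this region, the rewritings of [6] can be reversed.

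**Theorem 12.** *For a sequence of connected queries of bounded arity, the following are equivalent:*

1. *it is defined by polynomial-size OMQs with ontologies of bounded depth and CQs of bounded treewidth;*
2. *it is defined by such OMQs with ontologies of depth at most 3;*
3. *it is defined by shallow datalog programs.*

*Proof.* Fix bounds on depth and treewidth. By [6, Theorem 9 and Lemma 5], every OMQ within these bounds has a polynomial-size nonrecursive datalog rewriting of logarithmic depth, with at most two atoms per body and boundedly many non-answer variables per clause. This gives (1) ⇒ (3). Lemma 5 and Theorem 6 with $r=1$ give (3) ⇒ (2), and (2) ⇒ (1) is trivial. ∎

By Lemma 2 and the last part of Theorem 6, Theorems 10 and 12 also hold for reflexivity-free ontologies, once each query is required to be even or odd.

### 5.3 Two lower bounds

Connectedness cannot be omitted from Theorem 7, even for Boolean queries.

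**Proposition 13.** *In any OMQ defining $\bigvee_{i=1}^n\exists x,y\,(A_i(x)\land B_i(y))$, the CQ has at least $2^n$ connected components.*

*Proof.* For each way of choosing one predicate from every pair $A_i,B_i$, assert the chosen predicates of $n$ distinct individuals. The query is false on this instance, so some component of the CQ is not entailed.

That component defines a connected query by Lemma 1. If it failed for two different choices, it would fail on the disjoint union of the two instances. But the query is true on that union. ∎

Nor can Theorem 10 preserve treewidth exactly. The queries $E_n$ of Section 3 have tree-shaped witnesses. By Theorem 6, they have polynomial-size OMQs with a fixed ontology and CQs of bounded treewidth.

**Proposition 14.** *If $(\mathcal T,q)$ defines $E_n$ and $q$ is tree-shaped, then $q$ has at least $2^n$ variables.*

*Proof.* Let $W$ be a nonempty proper subset of $\{\mathsf t,\mathsf f\}^n$. The instance $\mathcal A_W$ consists of paths from an individual $a$ that are otherwise disjoint. There is one path labelled by each word $w$, preceded by an $F$-edge if $w\in W$ and by an $F'$-edge otherwise. Clearly $(\mathcal A_W,a)\notin E_n$.

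Root $q$ at $x$. The *branch* of a variable $z\ne x$ consists of the atoms joining $z$ to its parent and all atoms on $z$ and its descendants. Let $Z(W)$ be the set of those $z$ whose branch maps into $\mathcal C_{\mathcal T,\mathcal A_W}$ with the parent sent to $a$.

Suppose $Z(W)=Z(W')$ for some $W\ne W'$. Glue disjoint copies of $\mathcal A_W$ and $\mathcal A_{W'}$ at $a$. The result satisfies $E_n(a)$, so there is a homomorphism $h$ from $q$ to its canonical model with $h(x)=a$. Since $a$ satisfies the same concepts in all three instances, this model is the union of two halves, $\mathcal C_{\mathcal T,\mathcal A_W}$ and $\mathcal C_{\mathcal T,\mathcal A_{W'}}$. They share only $a$ and its tree of nulls.

We show, by induction from the leaves, that $z\in Z(W)$ whenever $h$ sends the parent of $z$ to $a$. Follow the branch from $z$ downwards, stopping at the first variables mapped to $a$. The part traversed is mapped into one half. By induction, the branches hanging from the stopping points belong to variables in $Z(W)=Z(W')$, so they can be mapped into the same half. This proves the claim.

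Applying the claim to the children of $x$ gives $\mathcal T,\mathcal A_W\models q(a)$, a contradiction. So $Z$ is injective. If $q$ has $v$ variables, then $2^{v-1}\ge2^{2^n}-2$, and hence $v\ge2^n$. ∎

## 6 Conclusions and open problems

Over a given data signature, OWL 2 QL OMQs express every connected homomorphism-closed query that their witness size and combined complexity permit, with only polynomial overhead. Without reflexive roles, parity is the only further obstacle.

A rewriting procedure for OWL 2 QL therefore also serves, after a polynomial translation, for the connected queries of every language covered by Corollary 8. In the other direction, a lower bound on rewriting such queries holds for OWL 2 QL as well, provided the target language allows atoms outside $\Sigma$ to be replaced by false at no extra cost.

Our CQs are designed for these reductions, and we do not propose them for evaluation in practice. The characterisations also leave several cases open:

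1. Which queries have short OMQs with tree-shaped CQs, with a bounded number of leaves, or with ontologies of depth 1? By Proposition 14, Theorem 10 does not give the answer for trees.
2. Can the size of OMQs for disconnected queries be described without reference to a decomposition into connected conjuncts?
3. What replaces Theorem 7 when every predicate of the OMQ may occur in the data?
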